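# How Oblivious Can Kernel Features Be? Kolmogorov Widths and the Sample Cost of Fair Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well kernel features can be made oblivious to a sensitive variable from a finite sample, when every thresholded kernel predictor has to be nearly independent of that variable. The features must approximate the original ones to within $\varepsilon$ of the best distortion attainable under complete independence. For every continuous kernel on a compact space, $m$ groups and a large sample size $n$, the minimax dependence is of order $\sqrt{(D+m)/n}$. Here $D$ is the smallest dimension of an affine subspace that approximates the image of the feature map to within a constant multiple of $\varepsilon$. The lower bound applies to all procedures, including nonlinear and randomized ones. We also show that centring by conditional means can reveal the sensitive variable completely, and that keeping the features on the image of the feature map can increase the required sample size exponentially.

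## 1 Introduction

Whoever releases features for others to learn from has little control over the predictors that will be trained on them. If none of these predictors is to favour a particular group, the guarantee has to be built into the features, and it has to be obtained from finitely many observations.

Grünewälder and Khaleghi (2020) pursue this aim for kernel methods. Given non-sensitive features $X$, sensitive features $S$ and a feature map $\phi$ into a reproducing kernel Hilbert space (RKHS) $\mathcal H$, they replace $\phi(X)$ by the *oblivious* features
$$\mathbf Z=\phi(X)-E^S\phi(X)+E\phi(X),\tag{1}$$
where $E^S$ is the conditional expectation given $S$. Their key step is to let $\mathbf Z$ leave the manifold $\mathcal M=\phi[\mathbb X]$. Every score $\langle h,\mathbf Z\rangle$ is then uncorrelated with every function of $S$, and for finitely many groups (1) can be estimated at rate $n^{-1/2}$. They point out that dependencies may remain, and ask whether proximity to $\mathcal M$ can be used to reduce them. Decisions are made by thresholding scores, which leads to the following question.

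> *How small can $n$ observations make the dependence between $S$ and every decision $\chi\{\langle h,\mathbf Z\rangle>t\}$, if $\mathbf Z$ is to stay close to $\phi(X)$?*

In an infinite-dimensional RKHS these decisions have infinite VC dimension. One may project onto a subspace, but this leaves two difficulties. Other modifications, such as carefully shaped noise, might be more effective than projection. Moreover, the best independent features are given by optimal transport plans, which are far more complex than the decisions they have to protect against.

**Contributions.** Let $\Delta_n(\varepsilon)$ be the minimax dependence at excess distortion $\varepsilon$, and let $D(r)$ be the smallest dimension of an affine subspace that approximates $\mathcal M$ to within $r$. Our main result is that, for every kernel with $D(200\varepsilon)\ge1$ and all $n$ above an explicit threshold,
$$c\sqrt{\frac{D(200\varepsilon)+m}{n}}\ \le\ \Delta_n(\varepsilon)\ \le\ C\sqrt{\frac{D(\varepsilon/5)+m}{n}},\tag{2}$$
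with universal constants (Propositions 2 and 5). The upper bound holds for all $n$ if $D$ is multiplied by $\log(2/\varepsilon)$, and this factor is not needed for Matérn kernels (Proposition 4).

Two further results locate the construction (1) relative to this limit. For universal kernels, the plug-in version of (1) attains the *largest* possible dependence, even when $X$ and $S$ are independent (Proposition 1). Nevertheless, leaving the manifold is the right step: on $\mathcal M$, the dimension $D$ in the lower bound is replaced by a packing number (Proposition 3). For the Gaussian kernel in dimension $d$, this is the difference between polynomially and exponentially many observations.

**Related Work.** Data repair through Wasserstein barycenters goes back to Feldman et al. (2015) and del Barrio et al. (2018), and supplies our benchmark for the distortion. Gitiaux and Rangwala (2021) and Jovanović et al. (2023) certify representations against all classifiers by restricting the information that the encoder transmits. Closest to our measure of dependence is the sigmoid metric of Kim et al. (2022), who show that it controls the fairness of several classes of predictors. Closest to our lower bound is the work of Aimoldin et al. (2026). They find the exact minimax risk of removing a Gaussian mean shift with a linear map, and the data requirement is linear in the dimension. Our bounds are sharp only in order, but they cover arbitrary kernels, distributions and procedures. We know of no earlier characterization in this generality.

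Equal group means protect against linear predictors under convex losses (Belrose et al., 2023). They are known not to make linear scores uninformative (He et al., 2026), nor to protect against nonlinear predictors in an RKHS (Akbari et al., 2026). Belrose (2023) notes that erasure using the group label can add nonlinear information. Proposition 1 is an extreme form of these observations.

Our proofs use several familiar ideas. The perturbations in the lower bound follow Assouad's method (see Tsybakov, 2009) and Paninski (2008). Volume maximization is classical, and Takhanov (2026) uses it to relate the widths of $\mathcal M$ to worst-case eigenvalues. Our first procedure combines the drift-plus-penalty principle (see Yu et al., 2017) with exponential weights on constraints (see Agrawal and Devanur, 2015). Randomizing the normal vector of a halfspace is borrowed from PAC-Bayesian margin bounds (Langford and Shawe-Taylor, 2002).

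**Organization.** Sections 2 and 3 fix the notation and the problem. Section 4 contains the lower bounds and Section 5 the procedures that attain them. Section 6 treats particular kernels, and Section 7 lists what remains open. The proofs are in Appendix A.

## 2 Preliminaries

Let $\mathbb X$ be a compact metric space and $k$ a continuous kernel with $k(x,x)\le1$, RKHS $\mathcal H$ and feature map $\phi$. The set $\mathcal M=\phi[\mathbb X]$ and its closed convex hull $\mathcal C$ are compact subsets of the unit ball. The kernel is *universal* if $\mathcal H$ is dense in $C(\mathbb X)$. The variable $S$ takes values in $\mathbb S=\{1,\dots,m\}$, $m\ge2$. We write $\chi$ for indicators and $\|\mathbf Z\|_2^2=E\|\mathbf Z\|^2$. The letters $c,C$ denote positive universal constants.

**Widths and packings.** For $r>0$ let
$$D(r)=\min\Big\{\dim V:\ V\subset\mathcal H\text{ affine},\ \sup_{z\in\mathcal M}\operatorname{dist}(z,V)\le r\Big\}.$$
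This is the inverse of the sequence of affine Kolmogorov widths of $\mathcal M$. By convexity, such a $V$ also approximates $\mathcal C$ to within $r$. Let $N(r)$ be the largest number of points of $\mathcal M$ with pairwise distances greater than $r$. These points form an $r$-net, so $D(r)\le N(r)-1$.

**Standard inequalities.** If $G$ takes values in an interval of length one, then $Ee^{\lambda(G-EG)}\le e^{\lambda^2/8}$ (Hoeffding's lemma). The empirical law of $\ell$ independent draws from a law on $K$ points has expected $\ell_1$-error at most $\sqrt{K/\ell}$. Over a class of sets of VC dimension $v$, the expected uniform error of the empirical law is at most $C\sqrt{v/\ell}$ (Vershynin, 2018, Theorem 8.3.23).

## 3 Problem Formulation

A *halfspace* is a set $\{z\in\mathcal H:\langle h,z\rangle>t\}$ with $h\in\mathcal H$ and $t\in\mathbb R$. We restrict the $\alpha$-dependence used by Grünewälder and Khaleghi to these sets.

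**Definition 1 (Dependence of kernel decisions).** For an $\mathcal H$-valued random variable $\mathbf Z$, let
$$\alpha_{\mathcal H}(\mathbf Z,S)=\sup_{A\text{ halfspace}}\ \max_{B\subset\mathbb S}\ \big|P(\mathbf Z\in A,S\in B)-P(\mathbf Z\in A)P(S\in B)\big|.$$

The supremum can be taken over a countable family, and its value lies in $[0,1/4]$. For two equally likely groups, $4\alpha_{\mathcal H}$ is the largest demographic parity gap of a kernel classifier. No margin condition is imposed.

For a law $P$ of $(X,S)$, the price of complete independence is
$$\rho(P)=\inf\{\|\mathbf Z'-\phi(X)\|_2:\ \mathbf Z'\text{ independent of }S\},$$
where $\mathbf Z'$ may use auxiliary randomness. This price cannot be avoided as $\alpha_{\mathcal H}\to0$. Indeed, weak limits of finite-dimensional projections of such features are independent of $S$ by the Cramér–Wold theorem, and the distortion is lower semicontinuous.

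A *procedure* receives a sample $T$ of $n$ independent draws from $P$. It maps a new, independent pair $(X,S)$ to $\mathbf Z\in\mathcal H$ through an arbitrary Markov kernel depending on $(T,X,S)$. We write $\alpha_{\mathcal H}(\mathbf Z,S\mid T)$ for the dependence under the conditional law given $T$. The classifier may therefore depend on the sample. A procedure is *$\varepsilon$-accurate* if
$$\|\mathbf Z-\phi(X)\|_2\le\rho(P)+\varepsilon\quad\text{for every }P,$$
where the expectation includes $T$. Throughout, $0<\varepsilon\le1$.

**Problem 1.** Determine
$$\Delta_n(\varepsilon)=\inf_{\varepsilon\text{-accurate procedures}}\ \sup_P\ E\,\alpha_{\mathcal H}(\mathbf Z,S\mid T).$$

**Features on $\mathcal M$.** We define $\Delta_n^{\mathcal M}(\varepsilon)$ in the same way, with both $\mathbf Z$ and the competitors $\mathbf Z'$ required to take values in $\mathcal M$. This describes repairing the data in $\mathbb X$ and applying the kernel afterwards.

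## 4 Bounding the dependencies from below

### 4.1 Centred features

**Proposition 1.** *Let $k$ be universal, let $S$ be uniform on $\{1,2\}$, and let the law of $X$ have no atoms. Let $\nu_1\ne\nu_2$ be probability measures on $\mathbb X$, let $\mu_s=\int\phi\,d\nu_s$, and let $\mu\in\mathcal H$. Then $\mathbf Z=\phi(X)-\mu_S+\mu$ satisfies $\alpha_{\mathcal H}(\mathbf Z,S)=1/4$.*

*Proof.* See Appendix A.1. ∎

The proposition applies to (1) whenever $X$ and $S$ are dependent, however weakly. It applies to the plug-in version of (1) almost surely once both groups have been observed, because the two empirical measures differ. If $X$ and $S$ are independent, the plug-in transformation thus raises $\alpha_{\mathcal H}$ from $0$ to its maximum.

### 4.2 Arbitrary procedures

**Proposition 2.** *If $D=D(200\varepsilon)\ge1$, then for every $n\ge1$,*
$$\Delta_n(\varepsilon)\ge c\min\Big\{\varepsilon^2,\sqrt{\frac{D+m}{n}}\Big\}\qquad\text{and}\qquad\Delta_n(\varepsilon)\ge c\min\Big\{1,\frac{(D+m)^{1/4}}{\sqrt n}\Big\}.$$

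*Proof.* See Appendix A.2. ∎

A large width forces $\mathcal M$ to contain the vertices of a simplex all of whose heights are large. We place small group imbalances on these vertices, with signs that the sample cannot resolve. The procedure may move the vertices in any way it likes, but it cannot align these moves with the unresolved signs. A halfspace built from the signs therefore averages the moves out and retains the imbalances.

### 4.3 Features on the manifold

**Proposition 3.** *If $k$ is universal and $N(200\varepsilon)\ge2$, then both bounds of Proposition 2 hold for $\Delta_n^{\mathcal M}(\varepsilon)$ with $N(200\varepsilon)$ in place of $D$.*

*Proof.* See Appendix A.2. ∎

## 5 Generating optimal features from data

In this section $r=\varepsilon/5$ and $\ell=\lfloor n/2\rfloor$. Let $V$ be a subspace attaining $D(r)$, let $\Pi$ be the orthogonal projection onto $V$, and let $\mathcal Z\subset\mathcal C$ be a finite $r$-net of $\mathcal C$.

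Let $\rho_*$ be defined like $\rho(P)$, but with $\mathcal Z$-valued competitors. Projecting a competitor onto $\mathcal C$ and rounding it to $\mathcal Z$ preserves its independence of $S$. Hence
$$\rho_*\le\min\{\rho(P)+r,\,2\}.\tag{3}$$

### 5.1 Smoothing the halfspaces

With $I=\lceil\log_2(2/r)\rceil$, define
$$\Gamma(r)=\sum_{i=0}^{I-1}\min\Big\{D(r)+1,\ \sum_{j=i}^{I-1}\big(D(2^jr)+1\big)\Big\}.$$
Then $\max\{I,D(r)+1\}\le\Gamma(r)\le I\,(D(r)+1)$. We also have $\Gamma(r)\le\sum_{j<I}(j+1)(D(2^jr)+1)$. In particular, $D(r)=O(r^{-a})$ with $a>0$ implies $\Gamma(r)=O(r^{-a})$.

After a little noise is added, every halfspace becomes an exact mixture of tests from one fixed family, with a bounded mixing density.

**Lemma 1.** *There are a random vector $\zeta\in\mathcal H$ with $\|\zeta\|\le r$, a probability measure $\pi_0$, and a jointly measurable family of functions $a_w:\mathcal C\to\{0,1\}$ with the following property. For each halfspace $A$ there is a probability measure $\nu_A$ with $d\nu_A/d\pi_0\le64^{\Gamma(r)}$ and*
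$$P(\Pi z+\zeta\in A)=\int a_w(z)\,d\nu_A(w)\qquad\text{for all }z\in\mathcal C.$$

*Proof.* See Appendix A.3. ∎

### 5.2 A procedure for all sample sizes

The procedure does not estimate a transport plan. It processes the observations in turn and penalizes the tests on which its earlier outputs were unbalanced.

Use $\ell$ observations to form the empirical law $\hat p$ of $S$, and denote $\ell$ further observations by $(X_i,S_i)$. For $\theta=(w,B)$ with $B\subset\mathbb S$, let
$$g_\theta(z,s)=a_w(z)\big(\chi\{s\in B\}-\hat p(B)\big).$$
Let $\pi$ be the product of $\pi_0$ and the uniform law on subsets of $\mathbb S$. Set
$$\Lambda_0=\log\big(2^m64^{\Gamma(r)}\big),\qquad\Lambda=\Lambda_0+\log(1+4/r^2),\qquad\lambda=\sqrt{\Lambda/\ell}.$$
Starting from $W_0=1$, define for $i=1,\dots,\ell$
$$z_i(x,s)=\operatorname*{arg\,min}_{z\in\mathcal Z}\Big\{\frac{\|z-\phi(x)\|^2}{\ell r^2}+\int W_{i-1}(\theta)\,e^{\lambda g_\theta(z,s)-2\lambda^2}d\pi(\theta)\Big\},\tag{4}$$
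$$W_i(\theta)=W_{i-1}(\theta)\exp\big(\lambda g_\theta(z_i(X_i,S_i),S_i)-2\lambda^2\big),$$
breaking ties in a fixed order. For each new pair $(X,S)$, draw a uniform index $J\in\{1,\dots,\ell\}$ and a copy of $\zeta$ independently, and release
$$\mathbf Z=\Pi z_J(X,S)+\zeta.$$

**Proposition 4.** *For every $n\ge2$ this procedure is $\varepsilon$-accurate, and for every $P$,*
$$E\,\alpha_{\mathcal H}(\mathbf Z,S\mid T)\le7\lambda\le C\sqrt{\frac{\Gamma(\varepsilon/5)+m}{n}}.$$

*Proof.* See Appendix A.4. ∎

### 5.3 Removing the logarithm

For large samples, $\Gamma$ can be replaced by $D$ for every kernel. We solve a quantized repair problem on one half of the sample and correct the solution on the other half. The correction is small enough that its dependence on the data contributes only a second-order error.

**Proposition 5.** *Let $K=mN(\varepsilon/5)$. If $n\ge C\max\{K^2,K/\varepsilon^4\}$, then*
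$$\Delta_n(\varepsilon)\le C\sqrt{\frac{D(\varepsilon/5)+m}{n}}.$$

*Proof.* See Appendix A.5. ∎

Since $D(200\varepsilon)+m\le K$, for these $n$ the first minimum in Proposition 2 equals its second argument. This proves (2).

## 6 Examples

**Linear kernel.** On the unit ball of $\mathbb R^d$ we have $D(r)=d$ for $r<1$. Thus $O((d\log(2/\varepsilon)+m)/\delta^2)$ observations suffice to bring the dependence of all linear classifiers below $\delta$, at a distortion within $\varepsilon$ of that of the Wasserstein barycenter. No assumption on the distribution is needed. For $\varepsilon<1/200$ and $\delta<c\varepsilon^2$, order $(d+m)/\delta^2$ observations are necessary.

**Matérn kernels.** For smoothness $\nu>0$ on $[0,1]^d$, the RKHS is the Sobolev space $H^{\nu+d/2}$ with an equivalent norm. The approximation numbers of its embedding into $C([0,1]^d)$ are of order $j^{-\nu/d}$ (Edmunds and Triebel, 1996, Section 3.3.4). For a linear subspace $V$,
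$$\sup_x\operatorname{dist}(\phi(x),V)=\sup\{\|h\|_\infty:\ h\perp V,\ \|h\|\le1\},$$
so these numbers are the widths of $\mathcal M$. Allowing affine subspaces changes the dimension by at most one. Hence $D(r)\asymp\Gamma(r)\asymp r^{-d/\nu}$. For small $\varepsilon$ we obtain
$$\Delta_n(\varepsilon)\asymp\sqrt{\frac{\varepsilon^{-d/\nu}+m}{n}}\qquad\text{whenever the right side is at most }\varepsilon^2,$$
with constants depending on the kernel. The RKHS contains the coordinate functions, so $N(r)\gtrsim r^{-d}$. On the manifold the exponent therefore never falls below $d$, however smooth the kernel is.

**Gaussian kernel.** Let $k(x,y)=e^{-|x-y|^2/2}$ on the unit ball of $\mathbb R^d$. Truncating the features $e^{-|x|^2/2}x^\beta/\sqrt{\beta!}$ at total degree $p$ leaves the squared error
$$e^{-|x|^2}\sum_{j>p}\frac{|x|^{2j}}{j!}\le\frac1{(p+1)!}.$$
Thus $D(r)\le\binom{d+p}{p}$ whenever $(p+1)!\ge r^{-2}$. On the other hand, $\|\phi(x)-\phi(y)\|\ge|x-y|/2$, and a volume comparison gives $N(r)\ge(2r)^{-d}$.

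Take $m=2$, $\varepsilon=10^{-3}$, $p=10$, and $\delta$ below a universal constant. Dependence $\delta$ is then attainable from $O(d^{10}/\delta^2)$ observations, whereas features on $\mathcal M$ require $\Omega(2.5^d/\delta^2)$ observations. For fixed $d$ and $\delta<c\varepsilon^2$, the factor multiplying $\delta^{-2}$ is polylogarithmic in $1/\varepsilon$ off the manifold and at least of order $\varepsilon^{-d}$ on it.

## 7 Discussion

Group means in an RKHS can be equalized at a rate that does not depend on the kernel. Equalizing decisions costs an additional factor, which we have identified with the Kolmogorov dimension of the feature manifold. The freedom to leave the manifold was introduced to simplify an optimization problem, and it turns out to be statistically necessary as well.

Some questions remain open. For target dependence $\delta$ much larger than $\varepsilon^2$, we only place the sample size between $\sqrt{D(200\varepsilon)+m}/\delta^2$ and $(\Gamma(\varepsilon/5)+m)/\delta^2$. We have not optimized the constants in the two radii in (2). Finally, the minimization in (4) is not computationally efficient, in contrast to the $O(n^2)$ construction of Grünewälder and Khaleghi.

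## Appendix A. Proofs

### A.1 Proof of Proposition 1

Fix $\beta>0$. Since $X$ has no atoms, $\mathbb X$ is covered by finitely many open balls, each of probability at most $\beta$. Take a continuous function whose integrals under $\nu_1$ and $\nu_2$ differ, and decompose it with a partition of unity subordinate to this cover. After rescaling, one of the pieces is a continuous $f$ that vanishes outside one ball and satisfies $\int f\,d(\nu_1-\nu_2)=1$.

Choose $h\in\mathcal H$ with $\|h-f\|_\infty\le1/8$. Then $\langle h,\mu_1-\mu_2\rangle\ge3/4$. When $X$ lies outside the ball,
$$|\langle h,\mathbf Z\rangle-\langle h,\mu-\mu_S\rangle|=|h(X)|\le1/8.$$
Thresholding halfway between $\langle h,\mu-\mu_1\rangle$ and $\langle h,\mu-\mu_2\rangle$ therefore recovers $S$ with probability at least $1-\beta$. Hence $\alpha_{\mathcal H}\ge1/4-2\beta$, and $\beta$ was arbitrary. ∎

### A.2 Proof of Propositions 2 and 3

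Fix an $\varepsilon$-accurate procedure and let $r=200\varepsilon$.

**(a) The distributions.** For an integer $q\ge1$, let $\eta$ be either of
$$\eta_1=\min\Big\{\frac{\varepsilon^2}{2},\sqrt{\frac q{8n}}\Big\},\qquad\eta_2=\min\Big\{\frac12,\frac{q^{1/4}}{4\sqrt n}\Big\}.$$
In both cases $\eta\le1/2$ and $\eta^2\le q/(8n)$. For $\sigma\in\{\pm1\}^q$, let $(J,Y,\xi)\in\{1,\dots,q\}\times\{\pm1\}^2$ have the law $P_\sigma$ with density $1+\eta\sigma_JY\xi$ relative to the uniform law $P_0$. We encode this triple injectively as $(X,S)$ in one of two ways, relabelling elements of $\mathbb S$ as needed.

- Type I: $X=x_{J,Y}$ for $2q$ distinct points $x_{j,\pm}$, and $S=\xi$.
- Type II: $X=x_Y$ for two distinct points $x_\pm$, and $S=(J,\xi)$, where $2q\le m$.

In both types $X$ and $S$ are independent under $P_0$, and $(J,\xi)$ is uniform under every $P_\sigma$. Changing $Y$ with probability $\eta/2$ turns $P_\sigma$ into $P_0$. Since $\mathcal M$ has diameter at most $2$, it follows that $\rho(P_\sigma)^2\le2\eta$, even with $\mathcal M$-valued competitors.

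Draw $\sigma$ uniformly and $T\sim P_\sigma^n$. Let $\sigma'$ be a conditionally independent copy of $\sigma$ given $T$, and put $\tau=(\sigma-\sigma')/2$. The likelihood factorizes over the coordinates of $\sigma$. Given $T$, the coordinates of $\tau$ are therefore independent and symmetric, with values in $\{-1,0,1\}$.

Flipping one coordinate of $\sigma$ changes $P_\sigma^n$ by a Kullback–Leibler divergence of
$$\frac{n\eta}{q}\log\frac{1+\eta}{1-\eta}\le\frac{4n\eta^2}{q}\le\frac12.$$
By Pinsker's inequality the total variation distance is at most $1/2$. Hence every randomized estimator of $\sigma_j$ from $T$ errs with probability at least $1/4$. As $\sigma'_j$ is such an estimator,
$$E\tau_j^2\ge1/4.\tag{5}$$

From now on, $\tilde P$ and $\tilde E$ refer to the experiment in which $(\sigma,\sigma',T)$ is drawn as above, the new observation is drawn independently from $P_0$, and the procedure generates $\mathbf Z$ from $(T,X,S)$. In this experiment $\tau$ and $(J,Y,\xi,\mathbf Z)$ are conditionally independent given $T$.

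**(b) The procedure moves points little.** Let $\Upsilon=\min\{1,128\|\mathbf Z-\phi(X)\|^2/r^2\}$. We claim that
$$\tilde E\Upsilon\le1/32.\tag{6}$$
If $\eta=\eta_1$, then $\rho(P_\sigma)\le\varepsilon$, so the mean squared distortion under $P_\sigma$ is at most $4\varepsilon^2$. Since $P_0\le2P_\sigma$, we get $\tilde E\Upsilon\le128\cdot8/200^2<1/32$.

If $\eta=\eta_2$, we compare the marginal law of $T$ with $P_0^n$. For independent uniform sign vectors $\sigma,\sigma''$, the $\chi^2$-divergence between these laws equals
$$E\Big(1+\frac{\eta^2\langle\sigma,\sigma''\rangle}{q}\Big)^n-1\le\cosh(n\eta^2/q)^q-1\le e^{n^2\eta^4/(2q)}-1\le e^{1/512}-1.$$
Their total variation distance is at most half the square root of this, and so is below $0.023$. When $T\sim P_0^n$, the mean squared distortion is at most $\varepsilon^2$, because $\rho(P_0)=0$. Hence $\tilde E\Upsilon\le128/200^2+0.023<1/32$.

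**(c) Reduction to predicting a sign.** Suppose that to each $(\sigma,\sigma')$ we assign a halfspace $A$ and a set $B$ with $P_0(S\in B)=1/2$. Put $g=2\chi\{\mathbf Z\in A\}-1$ and $b=2\chi\{S\in B\}-1$. Given $T$, the covariance of these two indicators under $P_\sigma$ is
$$\tfrac14\tilde E\big[gb\,(1+\eta\sigma_JY\xi)\mid T,\sigma,\sigma'\big].$$
Subtract the same expression for $\sigma'$ and take expectations. The pairs $(\sigma,T)$ and $(\sigma',T)$ have the same law. The worst-case expected dependence $\Delta$ of the procedure therefore satisfies
$$2\Delta\ge\frac\eta2\,\tilde E[\tau_JY\xi\,b\,g]=\frac\eta2\big(\tilde E\tau_J^2-2\tilde P(\mathcal E)\big),\qquad\mathcal E=\{\tau_J\ne0,\ g\ne\tau_JY\xi b\}.$$
By (5),
$$\tilde P(\mathcal E)\le1/16\quad\Longrightarrow\quad\Delta\ge\eta/32.\tag{7}$$

**(d) The contribution of the width.** Let $D=D(r)\ge1$. Choose $v_0,\dots,v_D\in\mathcal M$ spanning a simplex of maximal $D$-dimensional volume. This volume is positive, as $\mathcal M$ lies in no affine subspace of dimension $D-1$.

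Each $v_i$ has distance greater than $r$ from the affine hull of the other vertices. Indeed, some point of $\mathcal M$ has this property by the definition of $D$, and exchanging it for $v_i$ cannot increase the volume. Hence there are affine functions $\beta_i$ on $\mathcal H$ with $\beta_i(v_j)=\chi\{i=j\}$ whose gradients have norm at most $1/r$.

Let $q=\lceil D/2\rceil$, label $2q$ of the vertices as $\phi(x_{j,\pm})$, and use Type I with $b=\xi$. The differences of the $\beta_i$ within pairs define an affine map $f:\mathcal H\to\mathbb R^q$, with linear part $F$, such that
$$f(\phi(x_{j,y}))=y\,e_j,\qquad\operatorname{tr}(FF^*)\le4q/r^2.$$
Here $e_1,\dots,e_q$ is the standard basis. Let $Q$ be the orthogonal projection onto the span of the eigenvectors of $FF^*$ with eigenvalue at most $128/r^2$. Then
$$\|QF\|^2\le128/r^2,\qquad\operatorname{rank}(\mathrm{Id}-Q)\le q/32.$$

Take the halfspace $A=\{z:\langle\tau,Qf(z)\rangle>0\}$. We have
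$$\langle\tau,Qf(\mathbf Z)\rangle=\tau_JY+\langle\tau,u\rangle,\qquad u=QF(\mathbf Z-\phi(X))-Y(\mathrm{Id}-Q)e_J.$$
On $\mathcal E$ we must have $|\langle\tau,u\rangle|\ge1$. Given $T$, the vector $u$ is independent of $\tau$, and the coordinates of $\tau$ are independent and centred with variance at most one. Chebyshev's inequality and the orthogonality of the two terms of $u$ give
$$\tilde P(\mathcal E)\le\tilde E\min\{1,\|u\|^2\}\le\tilde E\Upsilon+\frac{\operatorname{rank}(\mathrm{Id}-Q)}{q}\le\frac1{16}.$$
So (7) applies with $q=\lceil D/2\rceil$.

**(e) The contribution of the groups.** Under the assumptions of either proposition there are $x_\pm$ with $\|\phi(x_+)-\phi(x_-)\|>r$. Use Type II with $q=\lfloor m/2\rfloor$ and $b=\sigma_J\xi$. Let $A$ consist of the points strictly closer to $\phi(x_+)$ than to $\phi(x_-)$.

If $\tau_J\ne0$, then $\tau_J=\sigma_J$ and $\tau_JY\xi b=Y$. Thus $\mathcal E$ implies $\|\mathbf Z-\phi(X)\|\ge r/2$, and so $\Upsilon=1$. By (6), we may apply (7). Since $\max\{\lceil D/2\rceil,\lfloor m/2\rfloor\}\ge(D+m)/5$, the two choices of $\eta$ prove Proposition 2.

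**(f) Features on $\mathcal M$.** For a universal kernel $\phi$ is a homeomorphism onto $\mathcal M$, so $\mathbf Z=\phi(W)$ and $\langle h,\mathbf Z\rangle=h(W)$. Moreover, $\mathcal H$ is dense in $L^1$ of every Borel probability measure on $\mathbb X$. Every Borel set is therefore approximated in measure by sets $\{h>1/2\}$. It follows that $\alpha_{\mathcal H}$ equals the supremum over all Borel sets $A$, and step (c) applies to such sets.

Use Type I with $q=\lfloor N(r)/2\rfloor$, $b=\xi$, and points $\phi(x_{j,y})$ with pairwise distances greater than $r$. Let $A$ be the union of the closed balls of radius $r/2$ around those $\phi(x_{j,y})$ for which $\tau_jy=1$. Again $\mathcal E$ implies $\Upsilon=1$, so (7) applies. Together with (e), this proves Proposition 3. ∎

### A.3 Proof of Lemma 1

Write $D=D(r)$ and $\Gamma=\Gamma(r)$. Let $h_1,\dots,h_D$ be an orthonormal basis of the linear space parallel to $V$. Put
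$$y(z)=(\langle h_i,z\rangle)_{i\le D},\qquad\bar y(z)=(y(z),1)\in\mathbb R^{D+1}.$$
Let $U$ be uniform on the unit ball of $\mathbb R^{D+2}$, and set $\zeta=r\sum_{i\le D}U_ih_i$.

**(a) An ellipsoid.** For $0\le j<I$, let $V_j$ attain $D(2^jr)$, with $V_0=V$. Let $F_i$ be the linear span of $\bigcup_{j=i}^{I-1}\bar y[V_j]$, and let $F_I=\{0\}$. These spaces are decreasing, $F_0=\mathbb R^{D+1}$, and $\sum_{i<I}\dim F_i\le\Gamma$. For $z\in\mathcal C$ and $i\le I$ we have $\operatorname{dist}(\bar y(z),F_i)\le2^ir$.

Let $L$ be the symmetric matrix that acts as multiplication by $4^{-(i+1)}$ on the orthogonal complement of $F_{i+1}$ in $F_i$. Then $\|L\|\le1$, and for $z\in\mathcal C$,
$$\|L\bar y(z)\|^2\le\sum_{i<I}16^{-(i+1)}4^{i+1}r^2\le r^2,\qquad\det L=4^{-\sum_{i<I}\dim F_i}\ge4^{-\Gamma}.$$

**(b) The tests.** Add one more coordinate by setting
$$\psi(z)=\Big(\bar y(z),\sqrt{r^2-\|L\bar y(z)\|^2}\Big),\qquad\tilde L=L\oplus1.$$
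Then $\|\tilde L\psi(z)\|=r$ for all $z\in\mathcal C$. By rotation invariance, $\langle\tilde LU,\psi(z)\rangle$ has the law of $rU_1$. Let $a_w(z)=\chi\{\langle w,\psi(z)\rangle>0\}$, and let $\pi_0$ be uniform on the ball of radius $4$ in $\mathbb R^{D+2}$.

For every halfspace $A$ there are $v\in\mathbb R^D$ with $\|v\|\le1$ and $t\in[-2,2]$ such that, on $\mathcal C$,
$$P(\Pi z+\zeta\in A)=P(\langle v,y(z)\rangle+rU_1>t).$$
If the left side is identically $0$ or $1$, take $v=0$ and $t=\pm2$. Otherwise, normalize the inequality that defines $A\cap V$ so that $\|v\|=1$. The threshold then lies in $[-2,2]$ because $\|y(z)\|+r\le2$.

Let $\nu_A$ be the law of $(v,-t,0)+\tilde LU$. Then $\int a_w(z)\,d\nu_A(w)$ equals the probability above. The measure $\nu_A$ is uniform on an ellipsoid contained in the ball of radius $\sqrt5+1<4$. Its density with respect to $\pi_0$ is at most $4^{D+2}/\det L\le4^{3\Gamma}$. ∎

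### A.4 Proof of Proposition 4

Let $p$ be the law of $S$, and let $\gamma=\max_B(p(B)-\hat p(B))$ be the total variation distance between $p$ and $\hat p$. Then
$$E\gamma\le\tfrac12\sqrt{m/\ell}\le\lambda,\qquad P(\gamma>\lambda)\le2^me^{-2\Lambda}\le r^2/4,\tag{8}$$
where the second bound uses Hoeffding's inequality. Write
$$\Phi_i=\int W_i\,d\pi,\qquad d_i=\|z_i(X_i,S_i)-\phi(X_i)\|^2,\qquad G_i(\theta)=g_\theta(z_i(X_i,S_i),S_i).$$
Let $\mathcal F_i$ be generated by $\hat p$ and the first $i$ pairs. The map $z_i$ is $\mathcal F_{i-1}$-measurable.

**(a) One step.** Let $\mathbf Z'$ be any $\mathcal Z$-valued competitor that is independent of $S_i$, realized so that $(X_i,S_i,\mathbf Z')$ is independent of $\mathcal F_{i-1}$. Given $\mathcal F_{i-1}$, the variable $g_\theta(\mathbf Z',S_i)$ lies in an interval of length one, and its mean is $Ea_w(\mathbf Z')\,(p(B)-\hat p(B))\le\gamma$.

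The minimum in (4) at $(X_i,S_i)$ is at most the value of the objective at $\mathbf Z'$. Apply Hoeffding's lemma and take the infimum over $\mathbf Z'$. This gives
$$E\Big[\frac{d_i}{\ell r^2}+\Phi_i\ \Big|\ \mathcal F_{i-1}\Big]\le\frac{\rho_*^2}{\ell r^2}+e^{\lambda\gamma-\lambda^2}\Phi_{i-1}.\tag{9}$$

**(b) Distortion.** On $\{\gamma\le\lambda\}$, summing (9) and using $\Phi_0=1$ yields
$$\frac1\ell\sum_iE[d_i\mid\mathcal F_0]\le\rho_*^2+r^2.$$
On the complement we use $d_i\le4$ and (8). Since $z_i$ is independent of $(X_i,S_i)$,
$$E\|z_J(X,S)-\phi(X)\|^2=\frac1\ell\sum_iEd_i\le\rho_*^2+2r^2.$$
The projection and the noise each move the output by at most $r$. By (3),
$$\|\mathbf Z-\phi(X)\|_2\le\rho(P)+(3+\sqrt2)r\le\rho(P)+\varepsilon.$$

**(c) Dependence.** Iterating (9), with $\rho_*\le2$, gives $E[\Phi_\ell\mid\mathcal F_0]\le e^{\ell\lambda\gamma}(1+4/r^2)$. By Jensen's inequality and (8),
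$$E\log\Phi_\ell\le\ell\lambda^2+\log(1+4/r^2).$$
Put $\bar G_i(\theta)=E[G_i(\theta)\mid\mathcal F_{i-1}]$ and
$$\Psi=\int\exp\Big(\lambda\sum_i(\bar G_i-G_i)-\ell\lambda^2/8\Big)d\pi.$$
Applying Hoeffding's lemma conditionally shows that $E\Psi\le1$, and so $E\log\Psi\le0$.

For a halfspace $A$ and $B\subset\mathbb S$, the measure $\nu=\nu_A\otimes\delta_B$ has density at most $e^{\Lambda_0}$ with respect to $\pi$. Jensen's inequality gives, simultaneously for all $A$ and $B$,
$$\lambda\sum_i\int G_i\,d\nu\le2\ell\lambda^2+\Lambda_0+\log\Phi_\ell,$$
$$\lambda\sum_i\int(\bar G_i-G_i)\,d\nu\le\ell\lambda^2/8+\Lambda_0+\log\Psi.$$
Add these inequalities, divide by $\ell\lambda$, and use $\Lambda=\ell\lambda^2$. The result is
$$E\sup_{A,B}\frac1\ell\sum_i\int\bar G_i\,d\nu\le6\lambda.$$

By Lemma 1, the expression under the supremum equals
$$P(\mathbf Z\in A,S\in B\mid T)-P(\mathbf Z\in A\mid T)\,\hat p(B).$$
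Replacing $\hat p$ by $p$ changes it by at most $\gamma$, and complementing $B$ reverses its sign. Hence $E\alpha_{\mathcal H}(\mathbf Z,S\mid T)\le7\lambda$. Finally, $\Lambda\le C(\Gamma(r)+m)$ because $\Gamma(r)\ge I$. ∎

### A.5 Proof of Proposition 5

**(a) The procedure.** Let $v_1,\dots,v_{N(r)}\in\mathcal M$ be an $r$-net of $\mathcal M$. Assign $(x,s)$ to the *cell* $u=(i,s)$, where $v_i$ is the first net point nearest to $\phi(x)$. There are $K$ cells. Let $p$ be the law of the cell, and let $a$ and $b$ be its empirical laws on two disjoint blocks of $\ell$ observations. We write $p_s,a_s,b_s$ for the masses of group $s$.

For a law $\mu$ on cells, let $\operatorname{val}(\mu)$ be the minimum of $E\|z-v_i\|^2$ over Markov kernels from cells to $\mathcal Z$ under which $z$ and $s$ are independent. This is a feasible linear program. Let $\hat Q$ solve it for $\mu=a$.

Define a Markov kernel $R$ on cells as follows. Cell $u$ is kept with probability $1-\kappa_u$, where $\kappa_u=(b_u-a_u)_+/b_u$ and $0/0=0$. Otherwise it is replaced by a cell $u'$ of the same group, drawn with probability proportional to $(a_{u'}-b_{u'})_+$, or uniformly if all these weights vanish.

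The procedure applies $R$ to the cell of $(X,S)$, then applies $\hat Q$ to obtain $z$, and releases $\Pi z$.

Within group $s$, the measures $bR-\min(a,b)$ and $a-\min(a,b)$ are multiples of the same probability vector, and their masses differ by $b_s-a_s$. Hence
$$\|bR-a\|_1=\sum_s|a_s-b_s|.\tag{10}$$

**(b) Distortion.** All costs lie in $[0,4]$. We first show that, almost surely,
$$\operatorname{val}(a)\le\operatorname{val}(p)+6\|a-p\|_1.$$
In each observed group, transform $a(\cdot\mid s)$ into $p(\cdot\mid s)$ by a maximal coupling, and then apply an optimal kernel for $p$. The output is independent of $s$. The coupling changes the cell with probability at most $\|a-p\|_1$, which costs at most $4\|a-p\|_1$. Weighting the groups by $a_s$ instead of $p_s$ costs at most $2\|a-p\|_1$. This proves the inequality.

The cost of $\hat Q$ under $pR$ is at most $\operatorname{val}(a)+2\|pR-a\|_1$. By (10),
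$$\|pR-a\|_1\le\|p-b\|_1+\|a-b\|_1.$$
This cost is measured from the corrected cell. To measure it from the original cell, we add four times the probability that $R$ changes the cell. That probability is at most $\sum_u\kappa_up_u$, where
$$\kappa_up_u\le|b_u-a_u|+|p_u-b_u|.\tag{11}$$

Altogether, the mean squared distance between $z$ and the net point of $X$ is at most $\operatorname{val}(p)+24\sqrt{K/\ell}$. By the assumption on $n$, this is at most $\operatorname{val}(p)+r^2$. By (3), $\operatorname{val}(p)^{1/2}\le\rho_*+r\le\rho(P)+2r$. Quantization and projection each add at most $r$, so
$$\|\mathbf Z-\phi(X)\|_2\le\rho(P)+5r=\rho(P)+\varepsilon.$$

**(c) Dependence.** For a signed measure $\mu$ on cells, let
$$\|\mu\|_*=\sup_{A,B}\Big|\sum_{u=(i,s)}\mu_u\,\hat Q(\Pi z\in A\mid u)\,\chi\{s\in B\}\Big|\le\|\mu\|_1,$$
where $A$ ranges over halfspaces. The kernel $R$ preserves $s$, and under $a$ the output of $\hat Q$ is independent of $s$. Comparing the joint probability and the two marginals gives
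$$\alpha_{\mathcal H}(\mathbf Z,S\mid T)\le3\|pR-a\|_*.$$
We bound the three terms of the decomposition
$$pR-a=(bR-a)+(p-b)+(p-b)(R-\mathrm{Id}).$$

By (10), $E\|bR-a\|_1\le2\sqrt{m/\ell}$.

For the second term, condition on the first block, which fixes $\hat Q$. Attach an independent output of $\hat Q$ to each observation of the second block. By Jensen's inequality, $E\|p-b\|_*$ is at most the expected uniform error of the resulting empirical law over the sets $(A\cap V)\times B$. Halfspaces of $V$ have VC dimension $D(r)+1$, and there are $2^m$ sets $B$. By Sauer's lemma, these rectangles have VC dimension at most $C(D(r)+m)$. Thus
$$E\|p-b\|_*\le C\sqrt{(D(r)+m)/\ell}.$$

The third term has $\ell_1$-norm at most $2\sum_u\kappa_u|p_u-b_u|$. Cells with $p_u=0$ contribute nothing. For the others, (11) and the Cauchy–Schwarz inequality give
$$E\big[\kappa_u|p_u-b_u|\big]\le\frac{E\big[|b_u-a_u||p_u-b_u|\big]+E(p_u-b_u)^2}{p_u}\le\frac{\sqrt2+1}{\ell}.$$
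The third term therefore contributes at most $5K/\ell$, which is at most $5/\sqrt\ell$ because $\ell\ge K^2$. Summing the three bounds completes the proof. ∎
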